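# Near-Optimal Network and Utility Design under an Edge Budget

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study resource allocation games in which a system designer chooses both the local utilities of $n$ agents and their directed information network, but can afford only $nd$ edges. For every concave nondecreasing basis function, and every $d$ up to a constant multiple of $n/\ln n$, we determine the smallest achievable loss $1-\mathrm{PoA}$ within a factor $O(\log^* d)$, where PoA is the price of anarchy. The answer is an explicit gap between the basis function and its chords. One random network attains this loss for all such basis functions at once, with closed-form utilities, and the guarantee covers all coarse correlated equilibria. The converse applies to every network and to all utilities that use only local information and ignore the names of resources. For two standard objectives the bounds match up to constants. For $k\le n/2$, small $\varepsilon$ and budgets in the above range, a PoA of $1-\varepsilon$ takes average degree $\Theta(\varepsilon^{-4}(n/k)\ln(en/k))$ in $k$-coverage games. It takes $\Theta(\varepsilon^{-2}(n/k)\ln(en/k))$ in vehicle-target games with success probability $1/k$.

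## I. Introduction

Teams of sensors, robots or vehicles are often coordinated by giving each member a local utility function to optimize. The quality of such a design is measured by the price of anarchy (PoA) [3], the worst ratio of the system objective at an equilibrium to its optimum. When all agents observe one another, the best PoA is well understood. It equals $1-1/e$ for set covering [4], is computed by a linear program (LP) in general [5], and equals $1-k^ke^{-k}/k!$ for $k$-coverage [6]. Full observation, however, takes $n(n-1)$ directed edges.

Singh, Wesley and Brown [1] extend the LP to any fixed information network, and ask how the optimal PoA depends on the number of edges. Their LP does not readily answer this, since it treats one network at a time and can have exponential size. The journal version [2] solves the supermodular case and several families of set covering networks, and studies other concave objectives numerically.

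The known results on edge budgets are pessimistic. For the sequential greedy algorithm on the worst submodular objective, the best network is essentially a union of disjoint cliques [7]. For set covering, no utility design beats the reciprocal of the independence number [8], so a constant PoA takes $\Omega(n^2)$ edges. Sparse networks with good equilibria are constructed in [9], but for a single covering instance that is known in advance.

This work optimizes jointly over the network and the utilities, for a given concave basis function and unknown resources and action sets. Our contributions are the following.

(i) We give one network with $nd$ edges on which, for every concave nondecreasing basis function $w$, a closed-form mechanism loses at most a fraction $O(\delta)$ of the optimum. Here $\delta=\delta(w,n,d)$ is explicit.

(ii) For $d$ up to a constant multiple of $n/\ln n$, we show that every network with $nd$ edges loses $\Omega(\delta/\log^*d)$ under every local utility design, separable or not.

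(iii) For budgets too small for near-optimal performance, we determine the best PoA itself within a factor $O(\ln(ed))$.

The picture differs sharply from that for set covering. Suppose each resource can make use of one percent of the team. Then a PoA of $1-\varepsilon$ takes $\Theta(\varepsilon^{-4})$ observations per agent in all large teams. By contrast, a network of 100 equal disjoint cliques has quadratically many edges and a PoA of at most $1/5$ under every local design.

We build on the LP viewpoint of [1], [5], on smoothness [10], [11], and on the decomposition into coverage functions from [6]. Our analysis of the random network is the usual union bound for extractors and samplers (see [12]). Random sparse graphs play a similar role in process flexibility [13], [14], where there are no strategic agents. The main new argument is the converse, which shows that no sparse network allows utilities to respond quickly to the load on a resource.

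## II. Problem Description

We use the model of [1]. The agents are $N=\{1,\dots,n\}$ with $n\ge3$. Each resource $r$ in a finite set $\mathcal R$ has a value $v_r\ge0$, and agent $i$ picks an action $a_i\in\mathcal A_i\subseteq2^{\mathcal R}$. If $|\mathbf a|_r$ agents select $r$ in the profile $\mathbf a$, the system objective is
$$W(\mathbf a)=\sum_{r}v_r\,w(|\mathbf a|_r).$$

Throughout, a *basis function* $w$ is nondecreasing and concave, with $w(0)=0<w(1)$. We extend it to $[0,n]$ by linear interpolation. Then
$$w(x)=\sum_{k=1}^n c_k\min(x,k),\tag{1}$$
where $c_k=2w(k)-w(k-1)-w(k+1)\ge0$ for $k<n$ and $c_n=w(n)-w(n-1)\ge0$. We call $k$ a *kink* and $c_k$ its weight.

The symbols $\lesssim$, $\gtrsim$, $\asymp$ and $O(\cdot)$ hide only absolute constants. We have not tried to optimize them.

### A. Local Utility Functions and Price of Anarchy

Agent $i$ observes the actions of a set $\mathcal N_i\ni i$. Let $\mathcal O_i=\mathcal N_i\setminus\{i\}$, so that the network has $\sum_i|\mathcal O_i|$ edges. In [1], utilities are generated by *mechanisms* $f_i$ through
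$$U_i(\mathbf a)=\sum_{r\in a_i}v_r f_i\big(|\mathbf a|_r^{\mathcal N_i}\big),\tag{2}$$
where $|\mathbf a|_r^{\mathcal N_i}$ counts the agents of $\mathcal N_i$ who select $r$. Our constructions have this form, with one mechanism shared by all agents. Our converse covers a much larger class.

**Definition 1 (Local design).** A *local design* specifies each $U_i$ as a function of the resources, their values, the action set $\mathcal A_i$ and the actions $(a_l)_{l\in\mathcal N_i}$. This function must be unchanged when resources are renamed. It may depend arbitrarily on $i$, on $w$ and on the network.

The PoA of a design is the infimum of $W(\mathbf a)/\max W$ over all games with $\max W>0$ and all their pure Nash equilibria $\mathbf a$. For an integer $1\le d\le n/2$, let $\mathrm{PoA}^*(w,d)$ be the supremum of the PoA over all networks with at most $nd$ edges and all local designs.

Pure equilibria can fail to exist on a network [1, Remark 1]. We therefore prove our guarantees for all *coarse correlated equilibria* (CCE). These are the distributions over profiles under which no agent gains in expectation by switching to a fixed action. They always exist, include all Nash equilibria, and are the limits of no-regret learning. A design *guarantees* $\pi$ if $\mathbb E\,W\ge\pi\max W$ at every CCE of every game.

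### B. Resolution of an Edge Budget

Define
$$\alpha=\frac nd,\qquad L=\alpha\ln(ed),\qquad h(x)=\alpha\ln\frac{en}{x},\qquad \bar x=\min(x,n-x).$$
The *resolution* at load $x$ is
$$\rho(x)=h(s)^{1/4}s^{3/4},\qquad\text{where } s=\max(\bar x,L).$$
Let $J(x)=[x-\rho(x),x+\rho(x)]\cap[0,n]$. Let $\Gamma(x)$ be the amount by which $w(x)$ exceeds, at $x$, the chord of $w$ over $J(x)$. Our results are stated in terms of
$$\delta=\delta(w,n,d)=\sup_{0<x<n}\frac{\Gamma(x)}{w(x)}.$$

## III. A Universal Network and Utility Design

In the *random $d$-network*, each $\mathcal O_i$ is an independent uniform $d$-subset of $N\setminus\{i\}$. An agent who sees $j-1$ others on a resource estimates its load as $\alpha(j-1)$. The mechanism pays a smoothed slope of $w$ at this estimate.

Let $M=10^4$, and call a kink $k$ *interior* if $\bar k>ML$. For an interior kink, let $F_k(y)$ equal $1$ for $y\le k-\rho(k)$, equal $0$ for $y\ge k+\rho(k)$, and be linear in between. For any other kink, let $F_k\equiv0$ if $k\le n/2$ and $F_k\equiv1$ if $k>n/2$. Define
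$$f(j)=\sum_{k=1}^n c_kF_k\big(\alpha(j-1)\big).\tag{3}$$
Our first main result follows. All proofs are in the Appendix.

**Theorem 1 (Universal design).** *Let $1\le d\le n/2$. With probability at least $1/2$, the random $d$-network has the following property. For every basis function $w$, the mechanism (3) guarantees $1-O(\delta(w,n,d))$.*

Thus the network can be installed before the objective is known, and no LP has to be solved.

## IV. Optimal Price of Anarchy

We next show that tailoring the network to $w$, or using more elaborate utilities, gains almost nothing. Let $t_0=1$ and $t_{j+1}=2^{t_j}$, and let $\log^*d$ be the least $j\ge1$ with $t_j\ge d$.

**Theorem 2 (Converse for all networks).** *There is an absolute constant $c_0>0$ such that the following holds for $1\le d\le c_0n/\ln n$. For every basis function, every network with at most $nd$ edges and every local design,*

*(i) $1-\mathrm{PoA}\gtrsim\Gamma(x)/w(x)$ for every $x$ with $\bar x\ge16L$;*

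*(ii) $1-\mathrm{PoA}\gtrsim\delta/\log^*d$.*

Together, the two theorems give, for $d\le c_0n/\ln n$,
$$\frac{\delta(w,n,d)}{\log^*d}\ \lesssim\ 1-\mathrm{PoA}^*(w,d)\ \lesssim\ \delta(w,n,d).$$
The same bounds hold when the designer is restricted to the mechanisms (2). The factor $\log^*d$ disappears whenever $\delta$ is attained, up to a constant, at a load with $\bar x\ge16L$.

**Remark 1.** The following intuition, which the proofs do not rely on, explains the fourth root in $\rho$. At a load $x\le n/2$, about $x$ agents outside the resource overestimate the load by $\Delta\approx\sqrt{xh(x)}$. If the utility falls across a window of width $\rho$, these agents undervalue the resource by a fraction $\Delta/\rho$ of that fall. Smoothing over the window itself costs a fraction $\rho/x$. The two losses balance at $\rho=\sqrt{x\Delta}$.

### A. Small Budgets

When $\delta$ is of constant order, the bounds above say little. The next result estimates the PoA itself.

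**Theorem 3 (Multiplicative bounds).** *For $1\le d\le n/2$ and every basis function,*
$$\frac{w(L)}{L\,w(1)}\ \lesssim\ \mathrm{PoA}^*(w,d)\ \le\ \frac{3w(\alpha)}{\alpha\,w(1)}\ \le\ 3\ln(ed)\,\frac{w(L)}{L\,w(1)}.$$
*The lower bound is guaranteed by a mechanism of the form (2) on the network of Theorem 1.*

## V. Coverage and Vehicle-Target Games

In $k$-coverage games, $w(j)=\min(j,k)$. In vehicle-target games with success probability $1/k$, $w(j)=1-(1-1/k)^j$. Let $d^*(\varepsilon)$ be the least integer $d$ for which some network with at most $nd$ edges and some local design have $\mathrm{PoA}\ge1-\varepsilon$.

**Theorem 4 (Edges needed for near-optimality).** *There are absolute constants $\varepsilon_0,c_0'>0$ such that, for $0<\varepsilon\le\varepsilon_0$ and integers $1\le k\le n/2$,*

*(i) $d^*(\varepsilon)\asymp\varepsilon^{-4}\,(n/k)\ln(en/k)$ for $k$-coverage games,*

*(ii) $d^*(\varepsilon)\asymp\varepsilon^{-2}\,(n/k)\ln(en/k)$ for vehicle-target games,*

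*provided in each case that the right side is at most $c_0'n/\ln n$.*

Both the utilities and the network matter in (i). If every agent observes fewer than $k$ others, the marginal contribution mechanism is constant. All agents may then prefer one shared resource to private resources of the same value, so its PoA is at most $k/n$. Disjoint cliques, which are optimal in the setting of [7], fail under every design.

**Proposition 1 (Disjoint cliques).** *For $k$-coverage on $q$ disjoint cliques of equal size, every local design has $\mathrm{PoA}\le2\sqrt{\max(k/n,1/q)}$.*

## VI. Conclusions

For concave basis functions and up to order $n^2/\ln n$ edges, we have determined how the optimal loss depends on the number of edges. The bounds are within $O(\log^*d)$ in general, and within constants for the two families of Theorem 4. A single random network with closed-form utilities attains them.

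We do not know whether the factor $\log^*d$ can be removed, and Theorem 2 does not cover denser networks. Our guarantees hold for all CCE, but we do not claim that the constructed games have pure equilibria.

## Appendix

We use the following elementary facts without comment. We have $\alpha\le L\le n$ and $L/2\le h(L)\le L$. On $(0,n]$, $h$ decreases, $xh(x)$ increases, and $h(x)\asymp h(y)$ whenever $x\asymp y$. Hence $L/2\le\rho(x)\le\max(\bar x,L)$. Moreover, $\rho(x)\le\bar x/2$ if $\bar x\ge16L$, and $\rho(x)\le\bar x/10$ if $\bar x\ge ML$. Finally, $w(x)/x$ is nonincreasing.

By (1), the gap at $x$ between $w$ and its chord over $[p,q]$ is $\sum_{p\le k\le q}c_kG(x,k)$, where
$$G(x,k)=\frac{(\min(x,k)-p)\,(q-\max(x,k))}{q-p}.\tag{4}$$
For $[p,q]=J(x)$ we have
$$G(x,k)\le\min\{\rho(x),\,x,\,k,\,x(n-k)/n\},\tag{5}$$
where the last bound holds because $G$ grows with the interval.

If $|k-x|\le\rho(x)/2$, each factor in the numerator of (4) is at least $\min(\rho(x)/2,\bar x,\bar k)$. Since $q-p\ge\rho(x)$, their sum is at least $(q-p)/2$. Therefore
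$$\sum_{|k-x|\le\rho(x)/2}c_k\min(\rho(x),\bar x,\bar k)\ \le\ 8\,\Gamma(x)\ \le\ 8\delta\,w(x).\tag{6}$$

For $A,B\subseteq N$ we write $a=|A|$ and $b=|B|$. We also write
$$D_n(y,x)=y\ln\frac yx+(n-y)\ln\frac{n-y}{n-x}.$$

### Proof of Theorem 1

Given $A$, let $\hat x_i=\alpha|A\cap\mathcal O_i|$. This does not depend on whether $i\in A$. Suppose that $f(j)=F(\alpha(j-1))$ and that, for all $A,B\subseteq N$,
$$\lambda w(b)+\sum_{i\in A}F(\hat x_i)-\sum_{i\in B}F(\hat x_i)\le\mu\,w(a).\tag{7}$$
Apply (7) to each resource, with $A$ its users in $\mathbf a$ and $B$ its users in an optimal profile. Multiplying by $v_r$ and summing gives
$$\lambda W(\mathbf a^{\rm opt})+\sum_i\big[U_i(\mathbf a)-U_i(a_i^{\rm opt},\mathbf a_{-i})\big]\le\mu W(\mathbf a).$$
The sum has nonnegative expectation at a CCE, so $f$ guarantees $\lambda/\mu$.

Now define
$$E_k=\min(b,k)-\min(a,k)+\sum_{i\in A}F_k(\hat x_i)-\sum_{i\in B}F_k(\hat x_i).$$
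By (1) and (7), it suffices to prove
$$\sum_kc_kE_k\lesssim\delta\,(w(a)+w(b)).\tag{8}$$

**Step 1: kinks that are not interior.** Cover $[0,\min(ML,n/2)]$ by $O(1)$ closed subintervals $I$ of length at most $L/4$. The kinks there satisfy $E_k\le\min(b,k)$. For $x\in I$, (6) gives $\sum_{k\in I}c_k\min(x,k)\lesssim\delta w(x)$. This extends to all $x$, because the left side is linear below $I$ and constant above $I$. So these kinks contribute $O(\delta w(b))$.

Cover $[\max(n/2,n-ML),n]$ in the same way by intervals $I=[p,q]$. The kinks $k>n/2$ there satisfy $E_k\le(a-k)^+$, which vanishes unless $a>p$. If $a>p$, then (6) at $x=p$ gives $\sum_{k\in I}c_k\bar k\lesssim\delta w(p)\le\delta w(a)$. So these kinks contribute $O(\delta w(a))$.

**Step 2: interior kinks.** Take a network satisfying Lemma 1 below. By Lemma 2, every interior kink satisfies, with $u=|a-k|$,
$$E_k\lesssim\begin{cases}\rho(k)\min\big(1,\rho(k)^2/u^2\big)&\text{if }u\le\bar a/2,\\[2pt] h(\bar k)\min(1,a/k)&\text{if }u>\bar a/2.\end{cases}\tag{9}$$

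For $\bar x>ML$, (6) gives $\sum_{|k-x|\le\rho(x)/2}c_k/w(k)\lesssim\delta/\rho(x)$. Let $S$ be a set of interior kinks that lie in an interval of length $\ell$ and all have $\rho(k)\asymp\rho_0$. Covering $S$ by such windows yields
$$\sum_{k\in S}\frac{c_k}{w(k)}\lesssim\frac{\delta}{\rho_0}\Big(1+\frac{\ell}{\rho_0}\Big).\tag{10}$$

Interior kinks with $u\le\bar a/2$ have $\rho(k)\asymp\rho(a)$ and $w(k)\le2w(a)$. Group them by $j=\lfloor u/\rho(a)\rfloor$. By (9) and (10), group $j$ contributes $O(\delta w(a)/(1+j)^2)$, and these contributions sum to $O(\delta w(a))$.

Group the remaining interior kinks by $X\le\bar k<2X$, where $X=2^jML$ and $j\ge0$. By (10), a group has
$$\sum c_k/w(k)\lesssim\delta X/\rho(X)^2=\delta/\sqrt{Xh(X)}.$$
Since $w(k)\min(1,a/k)\le w(a)$, it contributes $O\big(\delta w(a)\sqrt{h(X)/X}\big)$. As $h(X)\le L$, these contributions also sum to $O(\delta w(a))$. This proves (8). ∎

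**Lemma 1.** *With probability at least $1/2$, the random $d$-network satisfies the following for every $A\subseteq N$.*

**P.1** *If $0<\tau\le\bar a$, any set of at most $5\bar a$ agents contains $O(\bar a^2h(\bar a)/\tau^2)$ agents with $|\hat x_i-a|\ge\tau$.*

**P.2** *If $\max(\bar a,ML)\le z\le n$, then $O(h(z))$ agents have $|\hat x_i-a|\ge z/6$.*

**P.3** *If $\max(50a,ML/2)\le y\le n$, then at most $20a\,h(y)/y\le a$ agents have $\hat x_i\ge y$.*

**Proof:** If $a\in\{0,n\}$, every estimate is exact, so let $0<a<n$. Hoeffding's bound for sampling without replacement [15] states that a uniform $d$-subset $S$ of $N$ satisfies
$$\Pr(\alpha|A\cap S|\ge y)\le e^{-D_n(y,a)/\alpha}\quad\text{for }y\ge a,$$
and likewise for the lower tail when $y\le a$. Conditioning on $i\notin S$ at most doubles these probabilities.

We claim that, with probability at least $1/2$, the following holds for all $A$, $T$ and $y$. If $\hat x_i\ge y\ge a$ for all $i\in T$, or $\hat x_i\le y\le a$ for all $i\in T$, then
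$$|T|\,D_n(y,a)\le5s\,h(s),\qquad\text{where }s=\max(\bar a,|T|).\tag{11}$$
For fixed $A$, $T$ and direction, it suffices to consider the attainable $y$ closest to $a$ that violates (11). By independence, a violation has probability at most $2^s(en/s)^{-5s}$. At most $2(en/s)^{2s}$ pairs $(A,T)$ have a given $s$. The total probability is thus at most $4\sum_{s\ge1}(2e^{-3})^s<1/2$, which proves the claim.

The second derivative of $D_n(\cdot,a)$ at $y$ is at least $1/\bar y$, so
$$D_n(a\pm\tau,a)\ge\frac{\tau^2}{2(\bar a+\tau)}.$$
Together with (11), this gives P.1.

For P.2, the same bound gives $D_n(a\pm z/6,a)\ge z/84$. Any set of at most $z$ agents who err in one direction therefore has size at most $420h(z)<\lfloor z\rfloor$. Hence the set of all such agents has at most this size.

For P.3, we have $D_n(y,a)\ge y\ln(y/ea)\ge\frac y2\ln(y/a)$ and $h(a)\le2h(y)\ln(y/a)$. Any set of at most $a$ agents with $\hat x_i\ge y$ therefore has size at most $20ah(y)/y<a$. Again the bound extends to the set of all such agents. ∎

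**Lemma 2.** *Properties P.1–P.3 imply (9).*

**Proof:** Write $\rho=\rho(k)\le\bar k/10$. Since $0\le F_k\le1$, the maximum of $E_k$ over $B$ is attained with $b=k$. Comparing each $\hat x_i$ with $a$ then gives
$$E_k\le u\,\mathbf 1[u<\rho]+\sum_{i\in A\triangle B}|F_k(\hat x_i)-F_k(a)|.\tag{12}$$
Each summand is at most $\min(1,|\hat x_i-a|/2\rho)$. If $u\ge2\rho$, it vanishes unless $|\hat x_i-a|\ge u/2$.

Suppose $u\le\bar a/2$. Then $\bar a/2\le\bar k\le3\bar a/2$ and $|A\triangle B|\le\min(a+k,2n-a-k)\le2\bar k+u\le5\bar a$. If $u\le2\rho$, then P.1 gives
$$E_k\lesssim\rho+\frac1\rho\int_0^{2\rho}\min\Big(\bar a,\frac{\bar a^2h(\bar a)}{\tau^2}\Big)d\tau\lesssim\rho+\frac{\sqrt{\bar a^3h(\bar a)}}{\rho}\lesssim\rho.$$
If $u>2\rho$, then P.1 with $\tau=u/2$ gives $E_k\lesssim\bar k^2h(\bar k)/u^2\le\rho^3/u^2$.

Suppose $u>\bar a/2$. Then $z=\max(\bar a,\bar k)\le3u$ and $u\ge2\rho$, so P.2 gives $E_k\lesssim h(\bar k)$. This suffices unless $a\le k/100$. In that case only agents with $\hat x_i\ge0.9k$ contribute to (12), and P.3 gives $E_k\lesssim h(\bar k)\,a/k$. ∎

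### Proof of Theorem 2

Let the design have $\mathrm{PoA}=1-\varepsilon$.

**Step 1: linear inequalities.** This step holds for every network. We show that there are functions $g_i(A)$, each depending only on $A\cap\mathcal O_i$, such that for all $A,B\subseteq N$,
$$w(b)-w(a)+\sum_{i\in A\setminus B}g_i(A)-\sum_{i\in B\setminus A}g_i(A)\le\varepsilon\,w(b).\tag{13}$$

Suppose not. Farkas' lemma gives weights $\theta(A,B)\ge0$ with $\sum\theta\,w(a)<(1-\varepsilon)\sum\theta\,w(b)$ that satisfy the following balance condition. For every $i$ and $S\subseteq\mathcal O_i$, among the pairs with $A\cap\mathcal O_i=S$, those with $i\in A\setminus B$ have the same total weight as those with $i\in B\setminus A$. These equations have integer coefficients, so we may take $\theta$ integral.

Create $\theta(A,B)$ resources of value one for each pair. Give agent $i$ two actions: $a_i$ consists of the resources with $i\in A$, and $a_i'$ of those with $i\in B$. By balance, some permutation of the resources exchanges $a_i$ and $a_i'$ while preserving each $a_l$ with $l\in\mathcal O_i$. So every agent is indifferent at $\mathbf a$, and $\mathbf a$ is a Nash equilibrium. But $W(\mathbf a)<(1-\varepsilon)W(\mathbf a')$, a contradiction. (For related indifference properties of worst-case equilibria, see [16].)

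**Step 2: reduction to bounded degree.** By the choice of $c_0$, $\alpha$ exceeds $\ln n$ and any absolute constant that we need. Choose a set $V$ of $\nu=\lceil n/2\rceil$ agents, each incident to at most $4d$ edges. For $0\le m\le n-\nu$, fix a set $Z$ of $m$ agents outside $V$. We restrict (13) in one of two ways.

- *Lower reduction.* Identify $A\subseteq V$ with $Z\cup A$. Put $\varphi(y)=\Phi(y)=w(m+y)$.
- *Upper reduction.* Identify $A\subseteq V$ with $N\setminus(Z\cup A)$, and negate every $g_i$. Put $\varphi(y)=w(n-m-y)$ and $\Phi\equiv w(n)$.

In both cases $\varphi$ is concave, and $\Phi$ is concave, nonnegative and nondecreasing. For all $A,B\subseteq V$,
$$\varphi(b)-\varphi(a)+\sum_{i\in A\setminus B}g_i(A)-\sum_{i\in B\setminus A}g_i(A)\le\varepsilon\,\Phi(b).\tag{14}$$
For the rest of this proof, $\mathcal O_i$ stands for $\mathcal O_i\cap V$.

Let $\gamma(x)$ be a median of $g_i(A)$ when $i$ is uniform in $V$ and $A$ contains each agent of $V$ independently with probability $x/\nu$. Put $\beta=e^{-20}$ and $\eta=10^{-5}$. Call $(x,x')$ *admissible* if
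$$\alpha/1000\le x\le x'\le\min(\nu/2,\ \alpha x/100)\quad\text{and}\quad D_\nu(x',x)\le\eta\,h(x').$$
The following key lemma is proved after Step 4.

**Lemma 3.** *For every admissible $(x,x')$ there is a set $A\subseteq V$ such that*

*(a) $|a-x|\le10\sqrt x+8(x'-x)/\alpha$, and in particular $a\le2x$;*

*(b) at least $x/4$ agents $i\in A$ have $g_i(A)\ge\gamma(x)$;*

*(c) at least $\beta x'$ agents $i\in V\setminus A$ have $g_i(A)\le\gamma(x')$.*

Form $B$ from this set $A$ by removing $p\le x/4$ agents of type (b) and adding $q\le\beta x'$ agents of type (c). Then (14) gives
$$\varphi(a-p+q)-\varphi(a)+p\,\gamma(x)-q\,\gamma(x')\le\varepsilon\,\Phi(a-p+q).\tag{15}$$

**Step 3: the kinks in one window.** Let $\bar X\ge\alpha/100$, and put
$$R=\min\big(\bar X,\ h(\bar X)^{1/4}\bar X^{3/4}\big),\qquad t=\lfloor\beta R/100\rfloor.$$
We claim that
$$\sum_{|k-X|\le t}c_k\lesssim\varepsilon\,w(X)/R.\tag{16}$$

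Take $m=\lfloor3\bar X/4\rfloor$. Use the lower reduction if $X\le n/2$ and the upper one otherwise. The load $X$ corresponds to $y_0=\bar X-m\in[\bar X/4,\bar X/4+1]$, and $\Phi(y)\lesssim w(X)$ for $y\lesssim y_0$. Since $R\gtrsim\sqrt{\alpha y_0}$ and $\alpha$ is large, we have $20\sqrt{y_0}\le t\le\beta y_0/25$. For $x\in[y_0-3t,y_0+3t]$, the pair $(x,x)$ is therefore admissible and its set satisfies $|a-x|\le t$.

Apply (15) at $x=x'=y_0+3t$ with $(p,q)=(t,0)$, and at $x=x'=y_0-3t$ with $(p,q)=(0,t)$. Writing $\varphi'_\pm$ for the one-sided derivatives, concavity gives
$$\gamma(y_0+3t)\le\varphi'_+(y_0+t)+O(\varepsilon w(X)/R),$$
$$\gamma(y_0-3t)\ge\varphi'_-(y_0-t)-O(\varepsilon w(X)/R).$$
Subtracting,
$$\sum_{|k-X|\le t}c_k\le\gamma(y_0-3t)-\gamma(y_0+3t)+O(\varepsilon w(X)/R).\tag{17}$$

Next we show that $\gamma$ cannot fall quickly. We have $D_\nu(x',x)\le2(x'-x)^2/x$ for $x\le\nu/2$. So points $x\le x'$ of $[y_0-3t,y_0+3t]$ are admissible whenever $x'-x$ is at most a small constant times $\sqrt{\bar Xh(\bar X)}$. As $\sqrt{\bar Xh(\bar X)}\ge R^2/\bar X$, this interval can be crossed in $O(\bar X/R)$ admissible steps.

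For each step, (15) with $p=q=\lfloor\beta x\rfloor$ gives $\gamma(x)-\gamma(x')\lesssim\varepsilon w(X)/\bar X$. Summing over the steps and using (17) proves (16).

Now let $\bar x\ge16L$. Every $X\in J(x)$ has $\bar X\asymp\bar x$, $R\asymp\rho(x)$ and $w(X)\le2w(x)$. Hence $O(1)$ windows from (16) cover $J(x)$. By (5),
$$\Gamma(x)\le\rho(x)\sum_{k\in J(x)}c_k\lesssim\varepsilon w(x),$$
which proves part (i).

**Step 4: loads near $0$ and $n$.** Use either reduction with $m=0$. Let $\tilde c_k$ be $c_k$ in the lower reduction and $c_{n-k}$ in the upper one. Call an interval $I\subseteq(0,n/2]$ *good* if
$$\sum_{k\in I}\tilde c_k\min(k,y)\lesssim\varepsilon\,\Phi(y)\quad\text{for all }y\in[0,n].$$
It suffices to check this for $y\in I$, since the left side is linear below $I$ and constant above it. Three kinds of interval are good.

*The interval $(0,\alpha/20]$.* The set $V$ contains a set $S$ of size $s\ge\nu/(4d+1)\ge\alpha/10$ that spans no edge. For an integer $y\le s$, let $A=S$ with probability $y/s$ and $A=\emptyset$ otherwise. Let $B$ be a uniform $y$-subset of $S$. Since $g_i(A)=g_i(\emptyset)$ for $i\in S$, the two sums in (14) cancel in expectation.

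Thus $\varphi(y)$ exceeds its chord over $[0,s]$ by at most $\varepsilon\Phi(y)$. This extends to real $y$ by interpolation. By (4), $G(y,k)\ge\min(k,y)/2$ for $k,y\le s/2$, which gives the claim.

*Intervals $[X,2X]\cap(0,n/2]$ with $\alpha/20\le X\le32L$.* Here $R\asymp X$ throughout the interval, so (16) gives $\sum_{k\in I}\tilde c_k\lesssim\varepsilon\Phi(X)/X$.

*Intervals $[4x,x'/2]$ with $(x,x')$ admissible.* Let $y$ lie in this interval. Apply (15) to the pair $(x',x')$ with $(p,q)=(\lfloor x'/4\rfloor,0)$. This gives
$$\gamma(x')\le\varphi'_+(x'/2)+O(\varepsilon\Phi(x')/x').$$
Now apply (15) to $(x,x')$ with $p=0$ and $q=\lfloor\beta y\rfloor$. Here $a\le2x$, $a+q\le y$ and $q\Phi(x')/x'\le\Phi(y)$. Therefore
$$\sum_{a<k\le x'/2}\tilde c_k\min(k-a,q)=\varphi(a+q)-\varphi(a)-q\,\varphi'_+(x'/2)\lesssim\varepsilon\Phi(y).$$
For $k\ge4x$ we have $\min(k-a,q)\gtrsim\min(k,y)$, which gives the claim.

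To combine these intervals, put $x_j=\max\big(\eta L/(2t_j),\ \alpha/80\big)$, with $t_j$ as in the definition of $\log^*$. This sequence reaches $\alpha/80$ within $\log^*d$ steps. If $x_j>\alpha/80$, then
$$D_\nu(x_j,x_{j+1})\le x_j\ln(x_j/x_{j+1})\le\eta L/2\le\eta\,h(x_j).$$
Also $x_j\le\eta L/2\le\min(\nu/2,\ \eta\alpha^2)$, so $(x_{j+1},x_j)$ is admissible.

Every point of $(0,\min(32L,n/2)]$ lies in $(0,\alpha/20]$, or in some $[4x_{j+1},x_j/2]$, or within a constant factor of some $x_j$. Hence $O(\log^*d)$ good intervals cover this range.

Finally, let $\bar x<16L$. Every kink in $J(x)$ has $\bar k\le32L$. By (5) and the two reductions,
$$\Gamma(x)\le\sum_{\substack{k\le n/2\\ \bar k\le32L}}c_k\min(k,x)+\frac xn\sum_{\substack{k>n/2\\ \bar k\le32L}}c_k\bar k\ \lesssim\ \varepsilon\log^*d\,\Big(w(x)+\frac xn\,w(n)\Big).$$
Since $xw(n)/n\le w(x)$, this bound and part (i) prove part (ii). ∎

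**Proof of Lemma 3:** Put $p=x/\nu$, $\ell=\ln(en/x')\le2\alpha$ and $\kappa=D_\nu(x',x)/\nu\le2\eta\ell/d$. Choose $j\in V$ uniformly. Then put each agent in $A$ independently, with probability $x'/\nu$ for agents in $\mathcal O_j$ and $p$ for the others. Let $Q$ be the law of $(j,A)$. Let $P$ be the law obtained when all agents use probability $p$. We show that (a)–(c) hold together with positive probability under $Q$.

*Property (a).* Given $j$, the mean of $a$ lies in $[x,\ x+8(x'-x)/\alpha]$ and its variance is at most $1.08x$. By Chebyshev's inequality, (a) fails with probability less than $1/20$.

*Property (c).* Let $T(A)=\{i\in V\setminus A:g_i(A)\le\gamma(x')\}$. Under $Q$, the variable $g_j(A)$ has the law that defines $\gamma(x')$, and it is independent of the event $j\in A$. Hence $Q(j\in T(A))\ge1/4$.

Let $H$ be the event that $j\in T(A)$ and $|T(A)|<\beta x'$. Under $P$, $j$ is independent of $A$, so $P(H)\le\beta x'/\nu\le e^{-\ell-18}$. Also $\mathrm{KL}(Q\|P)\le4d\kappa\le8\eta\ell$. The data processing inequality gives
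$$Q(H)\le\frac{\mathrm{KL}(Q\|P)+\ln2}{\ln(1/P(H))}\le\frac{8\eta\ell+\ln 2}{\ell+18}<\frac1{20}.$$
So (c) holds with probability at least $1/5$.

*Property (b).* Condition on $j$, and let $Y_i$ indicate that $g_i(A)\ge\gamma(x)$. Under $P$, the means of the $Y_i$ average at least $1/2$. By Pinsker's inequality, passing to $Q$ changes the mean of $Y_i$ by at most $\sqrt{|\mathcal O_i\cap\mathcal O_j|\,\kappa/2}$. Since $\sum_i|\mathcal O_i\cap\mathcal O_j|\le16d^2$, the average change is at most
$$\sqrt{8d^2\kappa/\nu}\le\sqrt{64\eta}<1/20.$$
Let $Y=\sum_{i\notin\mathcal O_j}\mathbf 1[i\in A]\,Y_i$. As $Y_i$ does not depend on whether $i\in A$, we get $\mathbb EY\ge p(0.45\nu-4d)\ge0.4x$.

To bound the variance, write $Y=p\sum Y_i+\sum\xi_iY_i$ with $\xi_i=\mathbf 1[i\in A]-p$. Expand each $Y_i$ in the orthonormal product basis. Every nonconstant basis function occurs in at most $4d$ of the $Y_i$, so Cauchy–Schwarz gives
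$$\operatorname{Var}\sum Y_i\le4d\sum\operatorname{Var}Y_i\le d\nu.$$
For $i\ne l$, the term $\mathbb E[\xi_iY_i\xi_lY_l]$ vanishes unless $i\in\mathcal O_l$, and it is always at most $4p^2$. Hence $\mathbb E(\sum\xi_iY_i)^2\le\nu p+16d\nu p^2$.

Altogether, $\operatorname{Var}Y\lesssim x+x^2/\alpha\lesssim x^2/\alpha$. By Chebyshev's inequality, $Y<x/4$ has probability $O(1/\alpha)<1/20$.

Thus (a)–(c) hold together with probability at least $1/5-1/10>0$. ∎

### Proof of Theorem 3

Take a network satisfying Lemma 1. Let $F(y)=w(1)$ for $y<ML$ and $F(y)=w(y)/y$ otherwise. Put $\Lambda=Lw(1)/w(L)\ge1$.

If $a\le2ML$, then $\sum_{i\in A}F(\hat x_i)\le a\,w(1)\lesssim\Lambda w(a)$. If $a>2ML$, then P.2 with $z=a$ shows that all but $O(L)$ agents have $\hat x_i\ge a/2$. In that case
$$\sum_{i\in A}F(\hat x_i)\le2w(a)+O(Lw(1))\lesssim\Lambda w(a).$$

If $b\le50a$, then $w(b)\le50w(a)$. If $b>50a$, then by P.3 at most $b/2$ agents have $\hat x_i\ge\max(b,ML)$. All other agents have $F(\hat x_i)\ge w(b)/b$. In both cases,
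$$w(b)\le50w(a)+2\sum_{i\in B}F(\hat x_i).$$
Thus (7) holds with $\lambda=1/2$ and $\mu\lesssim\Lambda$, which proves the lower bound.

The upper bound adapts the independent set argument of [8]. By Turán's theorem, some set $S$ of $s\ge n/(2d+1)\ge\alpha/3$ agents spans no edge. Average (13) with $B$ a uniform singleton of $S$, and with $A=S$ with probability $1/s$ and $A=\emptyset$ otherwise. This gives $(1-\varepsilon)w(1)\le w(s)/s\le3w(\alpha)/\alpha$. The last inequality of the theorem follows from $w(\alpha)\le w(L)$. ∎

### Proof of Theorem 4

Let $\sigma=h(k)/k=(n/k)\ln(en/k)/d$, and suppose that $\sigma$ is below a small absolute constant. Then
$$\frac Lk=\sigma\,\frac{\ln(ed)}{\ln(en/k)}\le\sigma\Big(2+\ln\frac1\sigma\Big),$$
so $k\ge32L$ and $\rho(k)=k\sigma^{1/4}$.

For $k$-coverage, $\Gamma(k)=\rho(k)/2$. If $\Gamma(x)>0$, then $k\in J(x)$, which forces $\bar x\ge16L$ and $\bar x\asymp k$. Then $\Gamma(x)\lesssim\rho(k)$ and $w(x)\asymp k$. Hence $\delta\asymp\Gamma(k)/w(k)\asymp\sigma^{1/4}$.

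For vehicle-target games, $c_j=k^{-2}(1-1/k)^{j-1}$ for $j<n$, and $w(x)\asymp\min(1,x/k)$. By (6), $\Gamma(k)\gtrsim\rho(k)^2/k^2=\sigma^{1/2}$. For $\bar x\ge16L$, (5) gives
$$\Gamma(x)\lesssim\rho(x)^2k^{-2}e^{-x/2k}\le\sigma^{1/2}\max\{x/k,(x/k)^{3/2}\}\,e^{-x/2k}\lesssim\sigma^{1/2}w(x).$$
For $\bar x<16L$, it gives $\Gamma(x)\lesssim\min(x,L)\,L/k^2\lesssim\sigma^{1/2}w(x)$. Hence $\delta\asymp\Gamma(k)/w(k)\asymp\sigma^{1/2}$.

Let $d_0$ be the right side in (i) or (ii). Theorem 1 with $d=\lceil Cd_0\rceil$ gives a loss of at most $\varepsilon$ when $C$ is a large constant. Theorem 2(i) with $x=k$ and $d=\lfloor d_0/C\rfloor$ gives a loss greater than $\varepsilon$ for this budget, and so for all smaller ones. For small enough $\varepsilon_0$ and $c_0'$, both values of $d$ lie in the required ranges and make $\sigma$ small. ∎

### Proof of Proposition 1

Let $y=\min(k,n/q)$ and $t=\lfloor\sqrt{ky/q}\rfloor$. The claimed bound is $2\sqrt{k/(qy)}$, so we may assume $k<qy$, and hence $t<y$. Take $g$ from (13). Let $\bar g_j$ be the mean of $g_i(S)$, where $i$ is uniform in clique $j$ and $S$ is a uniform $t$-subset of the rest of that clique.

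Average (13) with $B=\emptyset$ and with $A$ containing a uniform $(t+1)$-subset of every clique. This gives $(t+1)\sum_j\bar g_j\le k$, so some clique $j$ has $\bar g_j\le k/(q(t+1))$.

Now average (13) over uniform sets $A\subset B$ in that clique, with $a=t$ and $b=y$. This gives
$$(1-\varepsilon)\,y\le t+(y-t)\bar g_j\le2\sqrt{ky/q}.$$
Dividing by $y$ completes the proof. ∎
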